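# SCALE-FREE ACCURACY IN SEPARABLE CONVEX OPTIMIZATION: A DESCENT METHOD AND A LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a separable convex function, given by evaluation oracles, subject to $Ax=b$, $\mathbf 0\le x\le u$, where $A$ is an $m\times n$ matrix of rank $m<n$. Let $d=\min\{m,n-m\}$. We give a randomized descent method whose output is feasible and lies within $\eta u_j$, in each coordinate $j$, of an exact optimum for a perturbed right-hand side. With probability at least $1/2$, the method solves only $O(d\log(n/\eta))$ linear programs of polynomial size. This number does not depend on the objective function or on the entries of $A$, $b$, and $u$. For Lipschitz functions, the method also delivers the accuracy in objective value of Chubanov's polynomial descent method. When up to $R$ function values can be requested in one round, $O(d\log(1/\eta)/\log R)$ rounds suffice, and no randomized algorithm can improve this order. The last statement assumes $d\ge2$, $\eta\le R^{-14}$, and $R\ge(Cn\log(1/\eta))^4$ for an absolute constant $C$.

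**Key words.** Separable convex function, descent method, backward error, oracle complexity

**AMS subject classifications.** 90C25, 90C60

## 1. Introduction.

This paper concerns the number of linear programs needed to minimize $F(x)=\sum_{j=1}^nF_j(x_j)$ over a polytope, where the $F_j$ are convex functions known only through their values.

Chubanov [2, Theorem 12] proved that a feasible point with objective error at most $\varepsilon$ can be found in time

$$O\left(\left(n^3+T+Pn\log^2\frac{nK\|u\|_\infty}{\varepsilon}\right)n\log\frac{n\max\{1,\Gamma\}}{\varepsilon}\right).\tag{1}$$

Here $T$ is the time of a call to a linear programming (LP) oracle, $P$ is the time of a function evaluation, $K$ bounds the slopes of the $F_j$, and $\Gamma$ is the objective error of the starting point.

An objective error of $\varepsilon$ need not say anything about a variable whose function varies by less than $\varepsilon$. The terms $F_j$ can have arbitrarily different magnitudes, so no choice of $\varepsilon$ that is independent of the data controls all variables. We therefore ask for a feasible point that is within $\eta u_j$, in every coordinate, of an exact optimum for a perturbed right-hand side. We call such a point *$\eta$-backward optimal*.

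Our main result, Theorem 10, provides this guarantee in addition to a small objective error. It also replaces the factor $n$ in the number of LP calls by $d=\min\{m,n-m\}$, where $m$ is the number of independent equations. With probability at least $1/2$, the method stops after $O(d\log(n/\eta))$ calls. None of $K$, $\Gamma$, $u$, or the size of $A$ enters this count. Randomness is needed only when $m<n-m$, and it affects only the running time.

If only the objective error matters, a deterministic version needs $O(\log(2+\Gamma/\varepsilon))$ calls. Our linear programs are larger than the homogeneous systems with $2n$ variables used in [2]. They are optimization problems with $m$ equations, whose columns are copies of those of $A$. Up to logarithmic factors, they have $nd^2$ variables for backward error and $n$ variables for objective error.

For backward error, the factor $d$ is unavoidable in the following sense. Each of our iterations requests one batch of function values. In Section 5 we show that, for the parameters stated in the abstract, every algorithm needs as many batches, up to a constant factor. This lower bound counts batches and places no limit on the computation between them.

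Piecewise linear approximation of separable problems goes back to Dantzig [6]. Local and adaptively refined approximations were studied by Meyer [11] and by Bertsekas and Yu [1]. The closest earlier results on accuracy in the variables are those of Hochbaum and Shanthikumar [8] and of [2, Corollary 14]. The algorithm in [8] comes within distance $\rho$ of an optimum using logarithmically many linear programs. Each has $8n^2\Delta$ variables, where $\Delta$ bounds the subdeterminants of $A$. The procedure in [2] is polynomial, but its bound on the number of LP calls depends on the encoding of the objective. We obtain $O(d\log(n\Delta\|u\|_\infty/\rho))$ programs of polynomial size for all objectives.

Clarkson's reweighting method [3] can be applied to the epigraph form of an approximation with $N$ pieces per variable. Its bound is then $O(n\log(nN))$ linear programs, since that form has dimension of order $n$ for every $m$. Cutting-plane methods [9] and the decomposition method of Dong, Jiang, Lee, Padmanabhan, and Ye [7] control the objective error only. For the special case of quadratic objectives, see Cui, Li, and Miao [4].

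Our method samples each $F_j$ at geometrically increasing distances from the current point and minimizes the interpolant. Geometric breakpoints are a familiar device; see, for example, Magnanti and Stratila [10]. Volume potentials come from the theory of cutting planes, and the removal of near-degeneracy by a random perturbation is an idea of smoothed analysis [15]. Our contribution is to show that one such linear program shrinks two convex bodies, of dimensions $n-m$ and at most $m$, whose total shrinkage is bounded independently of the data. The lower bound combines pointer chasing [13] with an argument in the style of Nemirovski [12].

## 2. Separable convex problem and backward error.

The problem is

$$\min\{F(x)\mid x\in X\},\qquad X=\{x\mid Ax=b,\ \mathbf 0\le x\le u\}.$$

We assume that $\operatorname{rank}A=m$, $1\le m<n$, $u>\mathbf 0$, and $X\ne\emptyset$. Each $F_j$ is convex and continuous on $[0,u_j]$, and an oracle returns its exact values. We write $OPT$ for the optimal value and $a_j$ for the columns of $A$. Whenever $K$ appears, the $F_j$ are assumed to be $K$-Lipschitz. Inside asymptotic estimates, logarithms are taken to be at least 1.

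A point $x\in X$ is **$\eta$-backward optimal** if there are $y\in\mathbb R^m$ and $\tilde x$ such that, for all $j$,

$$|x_j-\tilde x_j|\le\eta u_j\quad\text{and}\quad \tilde x_j\text{ minimizes }F_j(\lambda)-(a_j^Ty)\lambda\text{ on }[0,u_j].$$

In particular, $\tilde x$ is an exact optimum for the right-hand side $A\tilde x$.

Fix an integer $N\ge2$. In the construction and its analysis, we measure $x_j$ in units of $u_j/N$, so that every variable ranges over $[0,N]$. The quantities $K$, $\|u\|$, $\Delta$, and $\rho$ always refer to the original units.

Let $s_{ji}=F_j(i)-F_j(i-1)$ for $i=1,\dots,N$. For a *shift* $\theta\in Q=[-\frac12,\frac12]^n$, define the *nodes*

$$\xi_{j0}=0,\qquad \xi_{ji}=i+\theta_j\quad(0<i<N),\qquad \xi_{jN}=N.$$

Let $\Phi_j$ be the convex piecewise linear function with $\Phi_j(0)=F_j(0)$ and slope $s_{ji}$ on $[\xi_{j,i-1},\xi_{ji}]$. Put $\Phi=\sum_j\Phi_j$. The values at the nodes are available from the oracle:

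$$\Phi_j(\xi_{ji})=F_j(i)+\theta_js_{j1}\quad(0<i<N),\qquad \Phi_j(N)=F_j(N)+\theta_j(s_{j1}-s_{jN}).\tag{2}$$

With $s_{j0}=-\infty$ and $s_{j,N+1}=+\infty$, we have, for every real $p$,

$$\xi_{ji}\text{ minimizes }\Phi_j(\lambda)-p\lambda\iff s_{ji}\le p\le s_{j,i+1}.\tag{3}$$

The condition on the right does not involve $\theta$.

**Lemma 1.** *Every minimizer of $\Phi$ over $X$ is $(2/N)$-backward optimal. If the $F_j$ are $K$-Lipschitz, then $|\Phi-F|\le 3K\|u\|_1/(2N)$ on $X$.*

*Proof.* Let $x$ be a minimizer. By LP duality, there is $p=A^Ty$ such that each $x_j$ minimizes $\Phi_j(\lambda)-p_j\lambda$.

If $x_j=\xi_{ji}$, then by (3) the function $F_j(\lambda)-p_j\lambda$ is no larger at $i$ than at the neighboring integers of its domain. By convexity, it has a minimizer in $[i-1,i+1]$. If $\xi_{j,i-1}<x_j<\xi_{ji}$, then $p_j=s_{ji}$. The same function then takes equal values at $i-1$ and $i$, so it has a minimizer between them. In both cases this minimizer is within $3/2$ of $x_j$.

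In the new units, $F_j$ has Lipschitz constant $K_j=Ku_j/N$. For $\theta_j=0$, the function $\Phi_j$ interpolates $F_j$ at the integers and differs from it by at most $K_j/2$. The shift changes $\Phi_j$ by at most $|\theta_j|(s_{jN}-s_{j1})\le K_j$. Summation over $j$ completes the proof. ∎

The purpose of the shift is to make the optimal multipliers stable. Fix $\sigma\in(0,\frac12]$ and put

$$c=\frac{\sigma}{8n^2},\qquad \tau=\frac{\sigma}{2(nN)^m}.$$

Call $\theta$ *good* if there are a convex polytope $\Theta\subseteq Q$ and a vector $y^*$ such that

$$\operatorname{vol}\Theta\ge\tau,\qquad \theta+c(\Theta-\Theta)\subseteq\Theta,$$

and $y^*$ is an optimal multiplier vector of $\min_X\Phi$ for every shift in $\Theta$.

To draw a *random shift*, divide $Q$ into equal subcubes whose side is the largest power of two not exceeding $c\tau/n$. Choose the center of one of them uniformly. This takes $O(m\log(nN)+\log(1/\sigma))$ random bits per coordinate.

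**Lemma 2.** *A random shift is good with probability at least $1-\sigma$.*

*Proof.* By duality, $\min_X\Phi$ is the maximum over $y$ of

$$D(\theta,y)=b^Ty+\sum_j\min_{0\le\lambda\le N}\big(\Phi_j(\lambda)-(a_j^Ty)\lambda\big).$$

For fixed $y$, this is affine in $\theta$ by (2) and (3). For fixed $\theta$, it is affine on each cell of the arrangement of the hyperplanes $a_j^Ty=s_{ji}$ with $a_j\neq\mathbf 0$. This arrangement is independent of $\theta$ and has at most $(nN)^m$ vertices. Its cells are pointed because $A$ has rank $m$, so the maximum is attained at a vertex.

Thus the optimal value is a maximum of at most $(nN)^m$ affine functions of $\theta$. It follows that $Q$ is divided into at most $(nN)^m$ convex polytopes with disjoint interiors, on each of which a single $y$ is optimal. Those of volume less than $\tau$ have total volume at most $\sigma/2$.

Let $\Theta$ be one of the others, and let $o$ be its centroid. The classical inclusion $o-\Theta\subseteq n(\Theta-o)$ (see [14]) gives $\Theta-\Theta\subseteq(n+1)(\Theta-o)$. Hence every point $\theta'$ of

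$$o+\Big(1-\frac{\sigma}{2n}\Big)(\Theta-o)$$

satisfies $\theta'+2c(\Theta-\Theta)\subseteq\Theta$. These points make up a fraction at least $1-\sigma/2$ of $\Theta$. So a uniform $\theta'\in Q$ is such a point, for some $\Theta$ of volume at least $\tau$, with probability at least $1-\sigma$.

By Fubini's theorem, $\Theta$ has a chord of length at least $\tau$ in each coordinate direction. Therefore $\Theta-\Theta\supseteq(\tau/n)[-1,1]^n$. The center $\theta$ of the subcube containing $\theta'$ thus lies in $\theta'+c(\Theta-\Theta)$, and it is good. ∎

For the analysis, fix $\theta$, a minimizer $x^*$ of $\Phi$ over $X$, and optimal multipliers $y^*$. If $\theta$ is good, take $y^*$ from the definition. Put

$$f_j(\lambda)=\Phi_j(\lambda)-\Phi_j(x_j^*)-(a_j^Ty^*)(\lambda-x_j^*),\qquad g(x)=\Phi(x)-\Phi(x^*).$$

Each $f_j$ is convex and nonnegative, $f_j(x_j^*)=0$, and $g(x)=\sum_jf_j(x_j)$ for $x\in X$.

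Let $J=\{j\mid\frac14\le x_j^*\le N-\frac14\}$. Let $A_J$ be the matrix $A$ with the columns outside $J$ replaced by zero.

**Lemma 3.** *Let $\theta$ be good, $\mu=c/(16N)$, and $Y=\mu A_J(\Theta-\Theta)$. Every vector of $Y$ has the form $A(z-x^*)$, where $z\in[0,N]^n$, $\|z-x^*\|_\infty\le\frac18$, and $f_j(z_j)=0$ for all $j$.*

*Proof.* Let $\zeta\in\Theta-\Theta$, and let $x'$ be optimal for the shift $\theta+c\zeta\in\Theta$. Put

$$\theta''=\theta+\mu\zeta,\qquad x''=x^*+\frac{x'-x^*}{16N}.$$

By (3), the minimizers of $\Phi_j(\lambda)-(a_j^Ty^*)\lambda$ form an interval between two nodes whose indices do not depend on the shift. This interval contains $x_j^*$ for the shift $\theta$ and contains $x_j'$ for the shift $\theta+c\zeta$. Nodes are affine in the shift, so it contains $x_j''$ for the shift $\theta''$.

Define $z_j=x_j''-\mu\zeta_j$ for $j\in J$, and $z_j=x_j''$ otherwise. Both $|x_j''-x_j^*|$ and $|\mu\zeta_j|$ are at most $1/16$. We claim that $z_j$ compares with each node for $\theta$ in the same way as $x_j''$ compares with the corresponding node for $\theta''$.

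If $j\in J$, the differences from the inner nodes agree, and both points lie in $(0,N)$. If $j\notin J$, the two points coincide and are within $5/16$ of an end of $[0,N]$, while all inner nodes lie in $[\frac12,N-\frac12]$. This proves the claim, and hence $f_j(z_j)=0$.

Finally, $Ax''=b$ gives $A(z-x^*)=-\mu A_J\zeta$. Since $Y=-Y$, the lemma follows. ∎

## 3. Approximation on geometric stencils.

The idea of one step is as follows. We sample $\Phi_j$ so that the mesh at any point is at most $1/k$ times the distance of that point from the current $x_j$. In particular, the mesh at the unknown $x_j^*$ is at most $|x_j-x_j^*|/k$. The minimizer of the interpolant may still be far from $x^*$ in many coordinates. However, its error is comparable to the mesh in a weighted $\ell_1$ seminorm determined by the LP multipliers. The algorithm never computes this seminorm.

Fix an integer $k\ge20$. Define offsets by

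$$o_0=0,\qquad o_{h+1}=o_h+\max\{1,\lfloor o_h/(k+1)\rfloor\}.$$

Given $x\in X$ and $j$, choose $i$ with $x_j\in[\xi_{j,i-1},\xi_{ji}]$. The *stencil* of $x_j$ consists of the nodes with indices $0,1,N-1,N$ and those with indices $i+o_h$ or $i-1-o_h$ in $[0,N]$. It has $O(k\log N)$ nodes.

Let $S_j$ be any set of nodes containing the stencil. A *cell* is a closed interval between consecutive points of $S_j$. A cell is *coarse* if there is a node in its interior. By construction, a coarse cell $C$ of length $|C|$ satisfies

$$C\subseteq[\tfrac12,N-\tfrac12],\qquad |C|\ge2,\qquad \operatorname{dist}(x_j,C)\ge(k+1)|C|.\tag{4}$$

Let $L_j$ interpolate $\Phi_j$ linearly between the points of $S_j$, and put $L=\sum_jL_j$. Then $L$ is convex and $L\ge\Phi$. Moreover, $L_j=\Phi_j$ outside the interiors of the coarse cells. In particular, $L=\Phi$ near $x$.

Minimizing $L$ over $X$ is the linear program

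$$\min\Big\{\sum_{j,C}s_{jC}z_{jC}\ \Big|\ \sum_{j,C}a_jz_{jC}=b,\ \ 0\le z_{jC}\le|C|\Big\},\tag{5}$$

where $s_{jC}$ is the slope of $L_j$ on the cell $C$. An optimal solution gives a minimizer $x'$ of $L$ through $x_j'=\sum_Cz_{jC}$.

We use the following notation for this step.

- The errors before and after the step are $r=x-x^*$ and $r'=x'-x^*$.
- The function $l_j$ is the interpolant of $f_j$ on $S_j$, and $\gamma_j=\min l_j\ge0$.
- The number $\delta_j$ is the largest length of a coarse cell meeting $[x_j^*-\frac18,x_j^*+\frac18]$. It is zero if there is no such cell.
- With optimal multipliers $y$ of (5), we put $q=A^T(y-y^*)$ and $H=\sum_j|q_j|\delta_j$.

By (4),

$$\delta_j\le|r_j|/k,\qquad\text{and}\qquad \delta_j>0\ \Longrightarrow\ \delta_j\ge2\text{ and }j\in J.\tag{6}$$

The point $x_j'$ minimizes $l_j(\lambda)-q_j\lambda$. Also, $q^T(z-x^*)=0$ for every $z\in X$.

**Lemma 4.** *The following statements hold.*

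(a) $g(x')\le H+\sum_j\gamma_j$.

(b) $\sum_j|q_j||r_j'|\le2H$.

(c) *If $\gamma_j>0$, then $\delta_j>0$. If in addition $H=0$, then $|r_j'|\le\delta_j$.*

*Proof.* We first choose a minimizer $\hat x_j$ of $l_j$ with $|\hat x_j-x_j^*|\le\delta_j$. If $l_j(x_j^*)=0$, take $\hat x_j=x_j^*$. Otherwise $x_j^*$ is interior to a coarse cell. Since $f_j$ is monotone on each side of $x_j^*$, an endpoint of that cell minimizes $l_j$, and we take this endpoint.

The minimizing property of $x_j'$ gives

$$0\le l_j(x_j')-\gamma_j\le q_j(x_j'-\hat x_j).\tag{7}$$

The right-hand sides sum to $q^T(x^*-\hat x)\le H$. Since $f_j\le l_j$, this proves (a). It also gives $\sum_j|q_j||x_j'-\hat x_j|\le H$, and (b) follows by the triangle inequality.

If $\gamma_j>0$, then $x_j^*$ lies in a coarse cell at whose endpoints $f_j$ is positive. Beyond these endpoints $f_j$ is strictly monotone, so all minimizers of $l_j$ lie in the cell. If $H=0$, then (7) shows that $x_j'$ is such a minimizer. ∎

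**Lemma 5.** *There is a seminorm $\nu$ on $\mathbb R^n$ such that, with $M=\nu(r)$,*

(a) $g(x')\le M/k$;

(b) $\nu(w)\le M/k$ *whenever* $\|w\|_\infty\le1$;

(c) $\nu(z-x^*)\le3g(z)+10M/k$ *for all* $z\in X$.

*Proof.* Let $\chi_j=1$ if $|r_j|\ge k$, and $\chi_j=0$ otherwise. Let $\pi_j=\gamma_j/\delta_j$ if $\gamma_j>0$, and $\pi_j=0$ otherwise. Define

$$\nu(w)=\sum_j(\chi_j|q_j|+\pi_j)|w_j|.$$

Write $M=M_0+M_1$, where $M_0=\sum_j\chi_j|q_j||r_j|$ and $M_1=\sum_j\pi_j|r_j|$.

By (6), $\delta_j>0$ implies $\chi_j=1$, and

$$H\le M_0/k,\qquad \sum_j\gamma_j\le M_1/k.$$

So (a) follows from Lemma 4(a). Every coordinate with positive weight in $\nu$ has $|r_j|\ge k$, which gives (b).

For (c), we first prove that, for all $\lambda\in[0,N]$,

$$q_j(\lambda-x_j^*)\le f_j(\lambda)+|q_j|\big(2|r_j'|+\chi_j|r_j|/k\big).\tag{8}$$

The case $q_j=0$ is trivial, and by symmetry we may assume $q_j>0$. The inequality is clear if $\lambda\le x_j'$. Otherwise, let $[\alpha,\beta]$ be the cell with $\alpha\le x_j'<\beta$. The slope of $l_j$ on this cell is at least $q_j$.

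If the cell is not coarse, then $f_j=l_j$ on it. Hence $f_j(\lambda)\ge q_j(\lambda-x_j')$, which implies (8).

If the cell is coarse, convexity and nonnegativity give $f_j(\lambda)\ge q_j(\lambda-\beta)$. By (4),

$$2\le\beta-\alpha\le(|r_j'|+|r_j|)/k.$$

When $\chi_j=0$, this forces $|r_j'|>|r_j|$, and so $\beta-\alpha\le2|r_j'|/k$. For either value of $\chi_j$, we obtain $\beta-\alpha\le|r_j'|+\chi_j|r_j|/k$. Since $\beta-x_j^*\le|r_j'|+\beta-\alpha$, inequality (8) follows.

For $z\in X$, the numbers $q_j(z_j-x_j^*)$ sum to zero. Their absolute values therefore sum to twice the sum of their positive parts. By (8) and Lemma 4(b),

$$\sum_j|q_j||z_j-x_j^*|\le2g(z)+8H+2M_0/k\le2g(z)+10M_0/k.\tag{9}$$

Next, $\pi_j|z_j-x_j^*|\le f_j(z_j)+\gamma_j$. This is clear if $\gamma_j=0$ or $|z_j-x_j^*|\le\delta_j$. Otherwise, an endpoint of the cell containing $x_j^*$ lies between $x_j^*$ and $z_j$. That endpoint is within $\delta_j$ of $x_j^*$, and $f_j$ is at least $\gamma_j$ there. Convexity then gives $f_j(z_j)\ge\pi_j|z_j-x_j^*|$.

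Summing over $j$ yields $\sum_j\pi_j|z_j-x_j^*|\le g(z)+M_1/k$. Together with (9), this proves (c). ∎

## 4. Descent algorithm.

The algorithm repeats the step of Section 3 and keeps all sampled nodes. A starting point can be found by one LP call.

> **DESCENT ALGORITHM**
>
> **Input:** A point $x^0\in X$, integers $N\ge2$ and $k\ge20$, and a shift $\theta$.
>
> **Output:** A minimizer of $\Phi$ over $X$.
>
> Set $S_j:=\emptyset$ for all $j$. For $t=1,2,\dots$:
>
> 1. Add the stencil of $x_j^{t-1}$ to $S_j$, for all $j$.
> 2. Evaluate $\Phi_j$ at the new nodes by (2), using one batch of oracle queries.
> 3. Find a minimizer $x^t$ of $L$ over $X$ by solving (5).
> 4. If $L(x^t)=L(x^{t-1})$, return $x^{t-1}$.

A superscript $t$ marks the quantities of Section 3 for the step from $x^{t-1}$ to $x^t$. Since nodes are never discarded, $\delta_j^t$ and $\gamma_j^t$ are nonincreasing in $t$. Call iteration $t$ *open* if $g(x^t)>0$.

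**Lemma 6.** *Every iteration satisfies $g(x^t)\le(6/k)\,g(x^{t-1})$. The algorithm stops in iteration $t$ if and only if $g(x^{t-1})=0$. In particular, all but at most two iterations are open.*

*Proof.* Lemma 5(c) with $z=x^{t-1}$ gives $M\le3g(x^{t-1})+M/2$. The first statement now follows from Lemma 5(a).

The stopping test says that $x^{t-1}$ minimizes $L$. Since $L=\Phi$ near $x^{t-1}$ and both functions are convex, this holds exactly when $x^{t-1}$ minimizes $\Phi$. ∎

**Lemma 7.** *At most $1+\log_kN$ open iterations have $H^t=0$. The total number of iterations is $O(n\log N)$ for every shift.*

*Proof.* Let $t$ be open with $H^t=0$. By Lemma 4(a), $\gamma_j^t>0$ for some $j$. Then $\gamma_j$ was positive in all earlier iterations. By Lemma 4(c) and (6), each earlier iteration with $H=0$ divided $\delta_j$ by at least $k$. Since $2\le\delta_j^t\le\delta_j^1\le N$, there were at most $\log_kN$ of them.

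If $t$ is open and $H^t>0$, Lemma 4(b) gives an index $j$ with $\delta_j^t>0$ and $|x_j^t-x_j^*|\le2\delta_j^t$. Then $\delta_j^{t+1}\le2\delta_j^t/k$. This can happen only $O(\log N)$ times for each $j$. ∎

The last count charges each iteration to one coordinate, much as in [3]. To replace $n$ by $d$, we use the following fact, proved in the Appendix. Let $E'\subseteq E$ be origin-symmetric convex bodies of dimension $e$. If a seminorm is at most 1 on $E'$ and at least $\Lambda$ at some point of $E$, then

$$\operatorname{vol}E\ge\frac{\Lambda}{e}\operatorname{vol}E'.\tag{10}$$

**Lemma 8.** *If $k>13(n-m)$, then for every shift the number of open iterations is at most*

$$\frac{(n-m)\ln N}{\ln\big(k/(13(n-m))\big)}.$$

*Proof.* Let $W=\ker A\cap[-1,1]^n$. Let $W_t$ be the convex hull of $W$ and all points $\pm(z-x^*)$ with $z\in X$ and $g(z)\le g(x^t)$. These are symmetric convex bodies in $\ker A$, and

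$$W\subseteq W_t\subseteq W_{t-1}\subseteq NW.$$

Consider an open iteration $t$ and its seminorm $\nu$. By Lemma 5, $M>0$ and $\nu\le13M/k$ on $W_t$. On the other hand, $\nu=M$ at the point $x^{t-1}-x^*\in W_{t-1}$. By (10), the volume drops by a factor at least $k/(13(n-m))$. The total drop is at most $N^{n-m}$. ∎

**Lemma 9.** *If $\theta$ is good and $k>5m$, then the number of open iterations with $H^t>0$ is at most*

$$\frac{m\ln(4nNk/\mu)+\ln(1/\tau)}{\ln\big(k/(5m)\big)}.$$

*Proof.* Let $e\le m$ be the rank of $A_J$. If $e=0$, then $H^t=0$ for all $t$ by (6). So assume $e\ge1$, and define

$$Z_t=\{Aw\mid |w_j|\le\delta_j^t\text{ for all }j\},\qquad E_t=Z_t+\tfrac1kY.$$

By (6), the sets $E_t$ form a decreasing sequence of symmetric convex bodies in the range of $A_J$.

*Progress in one iteration.* Let $t$ be open with $H=H^t>0$, and consider the seminorm $v\mapsto|(y^t-y^*)^Tv|$. Its maximum on $Z_t\subseteq E_t$ is $H$. By (6) and Lemma 4(b), its maximum on $Z_{t+1}$ is

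$$\sum_j|q_j|\delta_j^{t+1}\le\frac1k\sum_j|q_j||r_j'|\le\frac{2H}{k}.$$

Take $v\in Y$ and write $v=A(z-x^*)$ as in Lemma 3. If $\delta_j^t>0$, then $q_j(z_j-x_j^*)\le|q_j|\delta_j^t$. If $\delta_j^t=0$, then $l_j(z_j)=f_j(z_j)=0$, so $z_j$ minimizes $l_j$. As in (7), we get $q_j(x_j^t-z_j)\ge0$, and hence $q_j(z_j-x_j^*)\le|q_j||r_j'|$.

Summation gives $(y^t-y^*)^Tv\le3H$. Since $Y$ is symmetric, the seminorm is at most $5H/k$ on $E_{t+1}$. By (10),

$$\operatorname{vol}E_t\ge\frac{k}{5m}\operatorname{vol}E_{t+1}.$$

*Total change of volume.* Choose $e$ columns of $A_J$ that span a parallelepiped of maximum volume $v_0$. Let $I$ be their index set and $A'$ the matrix they form. By Cramer's rule, each column of $A_J$ belongs to $A'[-1,1]^e$. Therefore

$$E_1\subseteq2N\,A_J[-1,1]^n\subseteq2nN\,A'[-1,1]^e,$$

and $\operatorname{vol}E_1\le(4nN)^ev_0$.

By Fubini's theorem, $\Theta$ has a section parallel to the coordinate subspace $\mathbb R^I$ whose $e$-dimensional volume is at least $\tau$. The set $\Theta-\Theta$ contains a translate of this section. Hence

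$$\operatorname{vol}E_t\ge\operatorname{vol}(Y/k)\ge(\mu/k)^e\tau v_0$$

for all $t$. The total drop is therefore at most $(4nNk/\mu)^m/\tau$. ∎

We can now state the main result. Let $\Gamma=F(x^0)-OPT$. Let $P$ bound the time of one evaluation, and let $T$ bound the time needed to set up and solve one program (5).

**Theorem 10.** *Let $0<\eta\le1$ and $0<\sigma\le\frac12$. Let $k\ge26d$ be an integer, where $d=\min\{m,n-m\}$. Run the descent algorithm with $N=\lceil2/\eta\rceil$ and a random shift.*

(a) *The algorithm always returns an $\eta$-backward optimal solution, after at most $O(n\log(1/\eta))$ iterations.*

(b) *With probability at least $1-\sigma$, the number of iterations is*

$$O\left(1+\frac{d\log\big(n/(\eta\sigma)\big)}{\log(k/d)}\right).$$

*If $n-m\le m$, this bound holds for every shift, including $\theta=\mathbf 0$.*

(c) *If the $F_j$ are $K$-Lipschitz, then the output has objective error at most $\frac32\eta K\|u\|_1$, and every iterate satisfies*

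$$F(x^t)-OPT\le(6/k)^t\,\Gamma+3\eta K\|u\|_1.$$

(d) *Iteration $t$ uses one batch of $O(nk\log(1/\eta))$ evaluations and one linear program with $m$ equations and $O(tnk\log(1/\eta))$ bounded variables.*

*In particular, for $k=26d$ and $\sigma=\frac12$, the running time is*

$$O\left(\left(T+Pnd\log\frac1\eta\right)d\log\frac n\eta\right)$$

*with probability at least $\frac12$. With these parameters, rational data, polynomially computable $F_j$, and a polynomial LP algorithm, the method always runs in polynomial time.*

*Proof.* Part (a) follows from Lemmas 1, 6, and 7.

For (b), note that if $k\ge N$, the first stencil contains every node and there are at most two iterations. So let $k<N$. If $d=n-m$, apply Lemma 8. Otherwise $d=m$, and the shift is good with probability at least $1-\sigma$ by Lemma 2. The numerator in Lemma 9 is $O(m\log(nN/\sigma))$, and Lemma 7 bounds the remaining open iterations. Since $k\ge26d$, the denominator is $\Omega(\log(k/d))$ in either case.

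By Lemma 1, $F(x)-OPT$ and $g(x)$ differ by at most $3K\|u\|_1/N\le\frac32\eta K\|u\|_1$ on $X$. Together with Lemma 6, this proves (c). Part (d) follows from the size of a stencil.

Finally, the coefficients of (5) are formed directly from $A$, $b$, the nodes, and the values (2). Earlier iterates determine only which nodes are used. Thus the sizes of the numbers do not accumulate, and they are polynomial under the stated assumptions. ∎

The next corollary treats the problem solved in (1).

**Corollary 11.** *If the $F_j$ are $K$-Lipschitz, a feasible $x$ with $F(x)\le OPT+\varepsilon$ can be found deterministically in time*

$$O\left(\left(T+Pn\log\frac{K\|u\|_1}{\varepsilon}\right)\log\left(2+\frac\Gamma\varepsilon\right)\right).$$

*The linear programs have $O(n\log^2(K\|u\|_1/\varepsilon))$ variables.*

*Proof.* Take $\theta=\mathbf 0$, $k=20$, and $N=\max\{2,\lceil6K\|u\|_1/\varepsilon\rceil\}$. Then $F-OPT$ and $g$ differ by at most $\varepsilon/2$ on $X$.

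Return $x^t$ as soon as $\Phi(x^{t-1})-\Phi(x^t)\le\varepsilon/2$. By Lemma 6, this happens within $O(\log(2+\Gamma/\varepsilon))$ iterations and implies $g(x^t)\le\varepsilon/2$. The bound on the number of variables follows from $\Gamma\le K\|u\|_1$. ∎

Backward error also controls the distance from an optimum of the original problem. The proof is a standard proximity argument of the kind used in [8].

**Corollary 12.** *Let $A$ be integral, with all subdeterminants at most $\Delta$ in absolute value. For $\rho>0$, the algorithm finds a feasible point within $\ell_\infty$-distance $\rho$ of an optimal solution. With probability at least $\frac12$, it solves $O(d\log(n\Delta\max\{1,\|u\|_\infty/\rho\}))$ linear programs.*

*Proof.* We work in the original units. Apply Theorem 10 with $\eta=\min\{1,\rho/(n\Delta\|u\|_\infty)\}$. Let $x$ be the output, with $y$ and $\tilde x$ as in the definition of backward optimality. Let $x^\circ$ be an optimal solution nearest to $x$ in the $\ell_1$ norm.

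Write $x^\circ-x$ as a sum of at most $n$ vectors of minimal support in $\ker A$, each agreeing in sign with $x^\circ-x$ on its support. Suppose that all nonzero entries of one summand $w$ exceed $\eta\|u\|_\infty$ in absolute value. A small step from $x^\circ$ along $-w$ is feasible and moves each affected coordinate towards $\tilde x_j$. It therefore does not increase $F(z)-y^TAz$. This gives an optimum nearer to $x$, a contradiction.

So each summand has a nonzero entry of absolute value at most $\eta\|u\|_\infty$. By Cramer's rule, all its entries are at most $\Delta\eta\|u\|_\infty$ in absolute value. The bound follows by summation. ∎

In the original units, the columns of (5) are copies of those of $A$, so special structure is preserved. For generalized network flows, (5) is a flow problem on the same nodes with parallel arcs. Such problems can be solved in strongly polynomial time [5]. An $\eta$-backward optimal flow can therefore be found with a number of arithmetic operations and evaluations that is polynomial in $n$ and $\log(1/\eta)$ alone. The strongly polynomial LP algorithm announced in [16] would give the same conclusion for all matrices.

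## 5. A lower bound on the number of rounds.

In one *round*, an algorithm names at most $R$ pairs $(j,\lambda)$. It receives the values of the corresponding functions and, if it wishes, their one-sided derivatives. It knows $A$, $b$, and $u$, may use randomness, and may compute without limit between rounds.

Let $d\ge2$, and let $R\ge n$ and $1\le\ell\le R$ be integers. Note that $R\ge4$. Put

$$s=\lfloor d/2\rfloor,\qquad B=R^4,\qquad U=B^\ell.$$

We construct a chain of $s$ functions. Each hides a number with $\ell$ digits, which tells where to look in the next function.

Call an integer *admissible* if it has $\ell$ digits in base $B$, all in $\{1,\dots,B-2\}$. For an admissible $p$, let $p^{(i)}$ be the number obtained by keeping its $i$ leading digits and setting the others to zero. Define

$$I_i(p)=[p^{(i)},\,p^{(i)}+B^{\ell-i}]\quad(0\le i<\ell),\qquad I_\ell(p)=\{p\}.$$

Let $V_p$ vanish outside $I_0(p)=[0,U]$, take the value $-\sum_{h=1}^iB^{-2h}$ at the endpoints of $I_i(p)$, and be linear between consecutive endpoints.

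Both components of $I_{i-1}(p)\setminus I_i(p)$ have length between $B^{\ell-i}$ and $B^{\ell-i+1}$. The absolute slopes of $V_p$ on them thus lie in $[B^{-\ell-i-1},B^{-\ell-i}]$. Consequently, $V_p$ is convex on $[0,U]$ and has its minimum at $p$. Its absolute slopes there lie between $\kappa=B^{-2\ell-1}$ and $\frac12$. Outside $I_i(p)$, it depends only on the $i$ leading digits of $p$.

Let $\Psi$ be the continuous function on $[0,U^2]$ with $\Psi(0)=0$ and slope $i$ on $[iU,(i+1)U]$. Let $p_1=1$, and let $p_2,\dots,p_{s+1}$ be independent uniform admissible integers. The functions

$$G_j(\lambda)=\Psi(\lambda)+V_{p_{j+1}}(\lambda-Up_j),\qquad j=1,\dots,s,$$

are convex. With $\phi=\kappa/(6U^2)$, consider the problem

$$\begin{aligned}
\min\ &\sum_{j=1}^s\phi^j\Big[G_j(x_j)+\Psi(w_j)+\tfrac12w_j+\Psi(v_j)\Big]\\
\text{s.t. }&x_1+w_1+v_1=4U,\\
&x_j+w_j+v_j-3U(x_{j-1}-w_{j-1})=U,\qquad j=2,\dots,s,\\
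&0\le x_j,w_j,v_j\le U^2.
\end{aligned}\tag{11}$$

To obtain $n$ variables and rank $m$, add $m-s$ variables fixed by equations of their own, and $n-m-2s$ variables with zero columns. All added variables have zero cost.

**Lemma 13.** *If $\eta\le R^{-14\ell}$, every $\eta$-backward optimal solution of (11) satisfies $|x_s-Up_s-p_{s+1}|<\frac12$.*

*Proof.* Add to the right-hand side of (11) a vector $e$ with $\|e\|_\infty\le1$. The point

$$\bar x_j=Up_j+p_{j+1},\qquad \bar w_j=Up_j,\qquad \bar v_j=Up_j+U-p_{j+1}+e_j$$

is feasible for the perturbed problem. At this point, each of the three univariate functions in the $j$th bracket has subgradient $p_j$. For $x_j$ and $w_j$, the one-sided slopes differ from $p_j$ by at least $\kappa$.

For any feasible point of the perturbed problem, let $\epsilon_j=|x_j-\bar x_j|+|w_j-\bar w_j|$ and $\epsilon_0=0$. By the equations, $x_j+w_j+v_j$ differs from $\bar x_j+\bar w_j+\bar v_j$ by at most $3U\epsilon_{j-1}$. Since $p_j\le U$, the $j$th bracket exceeds its value at the barred point by at least $\kappa\epsilon_j-3U^2\epsilon_{j-1}$. The objective therefore exceeds its value there by at least $\frac\kappa2\sum_j\phi^j\epsilon_j$. Thus every optimum has $x_s=\bar x_s$.

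An $\eta$-backward optimal solution is within $\eta U^2<\frac12$, in each variable of (11), of an optimum for a perturbed right-hand side. The perturbation is at most $(3+6U)\eta U^2\le1$ in each equation of (11). The lemma follows. ∎

**Theorem 14.** *Let $d\ge2$, $R\ge n$, $1\le\ell\le R$, and $\eta\le R^{-14\ell}$. An algorithm that uses fewer than $\lfloor d/2\rfloor\ell$ rounds returns an $\eta$-backward optimal solution of the random instance (11) with probability at most $\frac14$.*

*Proof.* By fixing its random choices, we may assume that the algorithm is deterministic. Number the digits of $p_2,\dots,p_{s+1}$ consecutively, so that digit $t=(j-1)\ell+i$ is the $i$th digit of $p_{j+1}$.

Consider a simulated run in which round $t$ is answered from a truncated objective. In this objective, $V_{p_{j+1}}$ is made constant on $I_i(p_{j+1})$, and $G_h$ is replaced by $\Psi$ for all $h>j$. These answers depend only on the first $t$ digits. The queries of round $t$ therefore depend only on the first $t-1$ digits.

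A simulated answer can differ from the true one in only two cases:

- the query is to $G_j$ and lies in $Up_j+I_i(p_{j+1})$;
- the query is to $G_h$ with $h>j$ and lies in $[Up_h,Up_h+U]$.

In the first case, condition on all digits except digit $t$. In the second, condition on all digits except the last digit of $p_h$, whose number is at least $t$. The query is then fixed, while the set in question has $B-2$ equally likely positions. A point belongs to at most two of them. Hence each simulated answer is wrong with probability at most $2/(B-2)$.

The output of the simulated run is independent of digit $s\ell$. It satisfies the inequality of Lemma 13 with probability at most $1/(B-2)$. If no simulated answer is wrong, the true run coincides with the simulated one. Since $s\ell\le R^2/4$, the probability of success is at most

$$\frac{2R(s\ell-1)+1}{B-2}\le\frac{R^3}{2(R^4-2)}\le\frac14.\qquad\blacksquare$$

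**Corollary 15.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $R\ge(Cn\log(1/\eta))^4$, and $\eta\le R^{-14}$. Then the number of rounds necessary and sufficient to find an $\eta$-backward optimal solution with probability at least $\frac12$, on every instance with $m$ independent equations and $n$ variables, is*

$$\Theta\left(\frac{\min\{m,n-m\}\,\log(1/\eta)}{\log R}\right).$$

*Proof.* For the lower bound, apply Theorem 14 with $\ell=\lfloor\log(1/\eta)/(14\log R)\rfloor$.

For the upper bound, apply Theorem 10 with $k=\lceil\sqrt R\,\rceil$ and $\sigma=\frac12$. If $C$ is large enough, then $k\ge26d$ and every batch has at most $R$ queries. Moreover, $k/d\ge R^{1/4}$ and $n\le1/\eta$, so Theorem 10(b) gives the stated order. ∎

## 6. Conclusions.

A descent method based on linear programming can control every coordinate of a separable convex problem in the backward sense, whatever the relative magnitudes of the terms of the objective. The number of linear programs is governed by $\min\{m,n-m\}$. In the range of Corollary 15, the number of evaluation rounds is optimal up to a constant factor.

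Two questions remain open here. The first is whether the random shift can be avoided when $m$ is much smaller than $n$. The second is whether the same number of iterations can be achieved with linear programs of nearly linear size. Lemmas 6 and 8 need only the latest stencil, whereas Lemma 9 uses the fact that all earlier nodes are kept.

## Appendix.

We prove (10). By the Hahn–Banach theorem, there are a vector $h$ and a point $v\in E$ such that $|h^Tw|\le1$ for all $w\in E'$ and $h^Tv\ge\Lambda$. Let $\Sigma=\{w\in E'\mid h^Tw=0\}$, and let $|\Sigma|$ be its $(e-1)$-dimensional volume, taken to be 1 if $e=1$.

By Brunn's theorem [14], the central section of a symmetric convex body has the largest volume among all parallel sections. Thus $\operatorname{vol}E'\le2|\Sigma|/\|h\|_2$. The body $E$ contains the two cones with base $\Sigma$ and apexes $\pm v$. Their total volume is at least $2\Lambda|\Sigma|/(e\|h\|_2)$. Comparing the two estimates gives (10).
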